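\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\RequirePackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\esp}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\X}{{\mathcal X}}
\def\d{{\mathrm d}}
\newcommand{\convdistr}{\stackrel{\mbox{\tiny\rm d}}{\to}}
\newcommand{\convprob}{\stackrel{\mbox{\tiny\rm p}}{\to}}

\begin{document}

\title{The tail empirical process with predictable levels: estimating the tail index without a volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $Y_t=\sigma_tZ_t$, where the volatility is predictable and unknown, and the noise is i.i.d., with a second order regularly varying tail and some finite positive and negative moments. We prove that the tail index of the noise can be estimated at the same rate as if the noise were observed. Only two things are asked of the volatility: those of its upward moves which past observations do not account for have enough moments, and it does not fall exponentially fast. No model, stationarity or mixing is needed. The estimator is Hill's, applied after dividing the data by an exponentially weighted moving average with an arbitrary smoothing parameter. When its bias is negligible, it has the i.i.d.\ limit law if the volatility is independent of the noise, or if its logarithmic increments and the noise are jointly stationary and ergodic. With more moments, a split-sample version has this limit under neither assumption. A minimax bound shows that the order of moments required for the i.i.d.\ rate cannot be lowered. Finally, for Pareto noise, we show that the Hill estimator of the raw data loses its immunity to long memory at the critical memory $d=1/2$, where it undergoes an explicit phase transition.
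\end{abstract}

\section{Introduction}

This article asks how much has to be known about the volatility of a time series in order to estimate the tail index of its shocks. The answer is that very little is needed.

The framework is the following. Let $\X=\F_{-1}\subset\F_0\subset\F_1\subset\cdots$ be a filtration. We observe
\begin{equation}\label{eq:model}
Y_t=\mu_t+\sigma_tZ_t\;,\qquad t=0,\dots,n\;,
\end{equation}
where $\mu_t$ and $\sigma_t>0$ are predictable, that is, $\F_{t-1}$-measurable. The noise $Z_t$ is $\F_t$-measurable, independent of $\F_{t-1}$, and distributed as a variable $Z$ whose tail $\bar F(z)=\pr(Z>z)$ is regularly varying with index $-\alpha$. The filtration may be larger than that of the observations. Thus the volatility may be latent, or driven by the data, or both. Everything except the law of $Z$ may depend on $n$. The parameter of interest is $\gamma=1/\alpha$, which governs the conditional risk. Our main case is $\mu_t\equiv0$.

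Kulik and Soulier \cite{KS} studied the case $\sigma_t=\sigma(X_t)$, where $\{X_t\}$ is a stationary long memory Gaussian sequence independent of the noise. They discovered that the tail empirical process with random levels, and with it the Hill estimator, behaves as for i.i.d.\ data for every Hurst index $H<1$. Their result was extended to models with leverage in \cite{BIK} and to sequential processes in \cite{BGK}. A related result for independent observations with proportional tails is in \cite{EHZ}.

This immunity relies on Breiman's lemma, and so on the volatility having a lighter tail than the noise. It does not extend to GARCH models, where the marginal tail is typically heavier than that of $Z$ \cite{MS}, nor to heavy tailed latent volatility \cite{MR}. It also fails for long memory linear processes \cite{SOS}. The usual remedy is to fit a model and to work with its residuals \cite{MF}. The theory of this method \cite{RS,CDPX,GSU} requires the residuals to converge to the true noise. In \cite{Hill} the residuals may remain dependent, but they are assumed stationary and $\beta$-mixing, and the target is their own tail index. Stationarity and mixing also underlie the general results on tail empirical processes \cite{Drees2000,Rootzen}.

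We show that the volatility need not be estimated consistently, or modelled at all. Fix any $\lambda\in(0,1)$ and define the RiskMetrics filter \cite{RM} and its residuals by
\begin{equation}\label{eq:ewma}
V_1=|Y_0|\;,\qquad V_{t+1}^2=\lambda V_t^2+(1-\lambda)Y_t^2\;,\qquad R_t=Y_t/V_t\;.
\end{equation}
In general the ratio $\sigma_t/V_t$ stays far from 1, and the residuals are dependent and may be nonstationary. Our main result, Theorem~\ref{thm:main}, states that their extremes nevertheless carry the tail index of $Z$, at the i.i.d.\ rate. We assume a second order condition with parameter $\beta$ and mild moment conditions on $Z$. On the volatility we assume that, for each lag $j$, the ratio
\begin{equation}\label{eq:xi}
\xi_{t,j}=\frac{\sigma_t}{\max(\sigma_{t-j},|Y_{t-j}|,\dots,|Y_{t-1}|)}
\end{equation}
has moments of some order $p>\alpha(1+\beta)$, and that $\sigma_t$ does not fall exponentially fast. The same estimator then works for stationary, integrated and explosive GARCH(1,1), for FIGARCH, and for Gaussian log-volatility with any memory parameter $d<3/2$. For negligible bias we obtain the i.i.d.\ limit law if the volatility is independent of the noise, or has logarithmic increments that are stationary and ergodic jointly with the noise. If $p>\alpha(1+2\beta)$, neither is needed: suitably selected excesses are close in total variation to an i.i.d.\ Pareto sample.

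Two facts explain this. First, the excess of $Y_t$ over a high predictable level is almost Pareto given the past, whatever the past is. The volatility decides when exceedances occur, but hardly affects their size. This is the content of Section~\ref{sec:general}. Second, the filter (\ref{eq:ewma}) corrects itself. It underestimates the volatility badly only after a run of small shocks or an unannounced jump, and it cannot overestimate it most of the time, because it would then decay geometrically. This is used in Section~\ref{sec:unknown}. Normalizing by neighbouring observations has been used to estimate jump activity from high frequency data \cite{Todorov}, where the volatility is almost constant between observations. Here it may change by a random factor at every step.

Section~\ref{sec:hill} treats optimality when the second order rate is a power. For $\alpha<p<\alpha(1+\beta)$ the i.i.d.\ rate is unattainable, and we find the exact minimax exponent. We also give a choice of the number of extremes that uses neither $\beta$ nor $p$. Section~\ref{sec:critical} shows that the filter is needed even in the lognormal model of \cite{KS}, as soon as the memory is critical. For Pareto noise, the raw Hill estimator then has a polynomially slower rate, and no polynomial rate at all once the volatility of volatility passes an explicit value.

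\section{Results}

\subsection{Tail empirical process with predictable levels}\label{sec:general}

We use the second order condition of \cite{Drees1998,KS}, imposed only on $[1,\infty)$.

\paragraph{Assumption (SO)} There exist $c,\alpha>0$ and a measurable function $\eta$ such that
\[
\bar F(z)=cz^{-\alpha}\exp\int_1^z\frac{\eta(y)}y\,\d y\;,\qquad |\eta(z)|\le\eta^*(z)\;,\qquad z\ge1\;.
\]
The function $\eta^*$ is positive, non increasing, tends to zero and is regularly varying with index $-\alpha\beta$, $\beta\ge0$. If $\mu_t$ is not identically zero, we also require $\inf_{z\ge1}z\eta^*(z)>0$.

\bigskip
Let $k=k_n\to\infty$ with $k/n\to0$. Define $a_n$ by $n\bar F(a_n)=k$ and put $\varepsilon_n=\eta^*(a_n)$. This is the usual bound on the bias of the Hill estimator computed from the $k$ largest of $Z_1,\dots,Z_n$.

In this subsection, $V_1,\dots,V_n$ is any positive predictable sequence, called a filter. We write
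\[
R_t=\frac{Y_t}{V_t}\;,\qquad s_t=\frac{\sigma_t}{V_t}\;,\qquad b_t=\frac{\sigma_t+|\mu_t|}{V_t}\;.
\]
Let $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $I_2=\{\lfloor n/2\rfloor+1,\dots,n\}$.

\paragraph{Assumption (F)} For some $q>\alpha(1+\beta)$ and for $I=I_1,I_2$,
\begin{gather}
\frac1n\sum_{t=1}^nb_t^q=O_P(1)\;,\tag{F1}\label{F1}\\
\lim_{\delta\to0}\liminf_{n\to\infty}\pr\big(\#\{t\in I:s_t\ge\delta\}\ge\delta n\big)=1\;.\tag{F2}\label{F2}
\end{gather}

For one statement we need the following further condition, which is not part of (F): there exist $\X$-measurable variables $\Lambda_n$ such that
\begin{equation}\label{eq:clock}
\frac1n\sum_{t=1}^ns_t^\alpha-\Lambda_n\convprob0\;.
\end{equation}

Let $R_{1:n}\le\dots\le R_{n:n}$ be the order statistics of $R_1,\dots,R_n$. For $x\ge0$ set $T(x)=(1+x)^{-\alpha}$ and
\[
\hat T_n(x)=\frac1k\sum_{t=1}^n1_{\{R_t>R_{n-k:n}(1+x)\}}\;,\qquad \hat e_n(x)=\hat T_n(x)-T(x)\;.
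\]
We also consider a split-sample scheme. Let $\hat u$ be the $(k+1)$-th largest of the $R_t$, $t\in I_1$. Let $O_1^*,\dots,O_l^*$ be, in order of appearance, the first $l$ ratios $R_t/\hat u$, $t\in I_2$, that exceed 1. These statistics are defined arbitrarily if a threshold is not positive or if there are too few exceedances. We denote by $\Pi$ the Pareto law, $\Pi(x,\infty)=x^{-\alpha}$ for $x\ge1$, and by $B$ the Brownian bridge.

\begin{thm}\label{thm:general}
Assume {\rm(SO)} and {\rm(F)}, and let $0<r<\alpha/2$.
\begin{enumerate}[(i)]
\item $\sup_{x\ge0}(1+x)^r|\hat e_n(x)|=O_P(k^{-1/2}+\varepsilon_n)$.
\item If $\sqrt k\,\varepsilon_n\to0$ and (\ref{eq:clock}) holds, then $(1+x)^r\sqrt k\,\hat e_n(x)$ converges weakly to $(1+x)^rB(T(x))$ for the supremum norm on $[0,\infty)$.
\item If $\sqrt k\,\varepsilon_n\to0$, $q>\alpha(1+2\beta)$ and $l=o(k)$, then the total variation distance between the law of $(O_1^*,\dots,O_l^*)$ and $\Pi^{\otimes l}$ tends to zero.
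\end{enumerate}
\end{thm}

\subsubsection*{Remarks}
\begin{enumerate}[-]
\item Take $\mu_t\equiv0$ and $V_t\equiv1$. By the ergodic theorem, (F) and (\ref{eq:clock}) hold for every stationary ergodic volatility with a moment of order $q>\alpha(1+\beta)$. For positive volatility, this gives \cite[Theorem 2.6]{KS} in a stronger norm, with half the order of moments, with leverage allowed and without any Gaussian structure.
\item The restriction $l=o(k)$ does not reduce the range of available rates. If $l$ satisfies the bias condition, then by regular variation so does some $k$ with $k/l\to\infty$. Stopping after a prescribed amount of information is a device from sequential analysis; see \cite{LS}.
\item By (iii), every test or confidence set based on $l$ i.i.d.\ Pareto variables keeps its asymptotic level when applied to the $O_i^*$. This includes tests for a change in the tail index.
\item The theorem also covers long memory in the mean. Let $Y_t=\sum_{j\ge1}\phi_jY_{t-j}+Z_t$ be stationary, ergodic, causal and integrable, with $\phi_j=O(j^{-1-d})$, $d>0$. Take $V_t=1+\sum_{j=1}^t|Y_{t-j}|/(j\log^2(j+1))$. Then $\sup_tb_t<\infty$ almost surely, and $V_t$ differs from a stationary ergodic sequence by $o(1)$ in $L^1$. Hence (F) and (\ref{eq:clock}) hold, and there is no need to estimate the $\phi_j$.
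\end{enumerate}

\subsection{Unknown volatility}\label{sec:unknown}

We now take $\mu_t\equiv0$ and the filter (\ref{eq:ewma}). The next assumption concerns the data generating process only and does not involve the filter. Recall $\xi_{t,j}$ from (\ref{eq:xi}).

\paragraph{Assumption (V)} For some $\nu>0$, $\esp|Z|^\nu+\esp|Z|^{-\nu}<\infty$. For some $p>0$,
\begin{gather}
\sup_n\frac1n\sum_{t=j}^n\esp[\xi_{t,j}^p]<\infty\quad\mbox{for each }j\ge1\;,\tag{V1}\label{V1}\\
\max_{0\le i\le t\le n}\log(\sigma_i/\sigma_t)=o_P(n)\;.\tag{V2}\label{V2}
\end{gather}

\begin{thm}\label{thm:main}
Let $\mu_t\equiv0$, and assume {\rm(SO)} and {\rm(V)} with $p>\alpha(1+\beta)$. Let $R_t$ be given by (\ref{eq:ewma}) with any $\lambda\in(0,1)$, and let $0<r<\alpha/2$. Then {\rm(F)} holds for every $q\in(\alpha(1+\beta),p)$, and we have the following.
\begin{enumerate}[(i)]
\item $\sup_{x\ge0}(1+x)^r|\hat e_n(x)|=O_P(k^{-1/2}+\varepsilon_n)$.
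\item Let $\sqrt k\,\varepsilon_n\to0$. Then $\sqrt k\,\hat e_n$ converges to $B\circ T$, in the sense of Theorem~\ref{thm:general}(ii), in each of these cases:
\begin{enumerate}[(a)]
\item the volatility is independent of the noise;
\item the model does not depend on $n$, and $\{(\sigma_{t+1}/\sigma_t,Z_t)\}$ is stationary and ergodic.
\end{enumerate}
\item If $\sqrt k\,\varepsilon_n\to0$, $p>\alpha(1+2\beta)$ and $l=o(k)$, then the total variation distance between the law of $(O_1^*,\dots,O_l^*)$ and $\Pi^{\otimes l}$ tends to zero.
\end{enumerate}
\end{thm}

\paragraph{Examples} We check (\ref{V1}) and (\ref{V2}) in several classes of models. In each of them (\ref{V1}) holds for all $p$. Two observations help. First, induction on $j$ gives $\xi_{t,j}\le\prod_{i=0}^{j-1}(1\vee\xi_{t-i,1})$. Second, if $\{\sigma_t\}$ is stationary and the positive or the negative part of $\log(\sigma_1/\sigma_0)$ is integrable, then $t^{-1}\log\sigma_t$ converges almost surely, necessarily to 0. So (\ref{V2}) follows from the rest of (V) in stationary models.

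\begin{enumerate}
\item \emph{GARCH(1,1).} Let $\sigma_t^2=\omega+c_1Y_{t-1}^2+c_2\sigma_{t-1}^2$, with arbitrary positive parameters and $\sigma_0^2\ge\omega$. Then $\xi_{t,1}^2\le1+c_1+c_2$. Let $S_t$ be the random walk with steps $\log(c_1Z_{t-1}^2+c_2)$. If its drift is nonnegative, (\ref{V2}) follows from $\sigma_t^2/\sigma_i^2\ge e^{S_t-S_i}$ and the law of large numbers. If its drift is negative, it follows in the same way from $\omega\le\sigma_t^2\le(\sigma_0^2+\omega t)\max_{i\le t}e^{S_t-S_i}$.

\item \emph{Long memory ARCH($\infty$).} Let $\sigma_t^2=\omega+\sum_{j\ge1}c_jY_{t-j}^2\in(0,\infty)$, with $\omega\ge0$ and positive $c_j\asymp j^{-1-d}$, as in FIGARCH \cite{BBM}. Since $c_{j+1}/c_j$ is bounded, so is $\xi_{t,1}$. Moreover $\sigma_{t+h}^2\ge\mathrm{const}\cdot h^{-1-d}\sigma_t^2$, which gives (\ref{V2}). We do not need to know whether a stationary solution exists.

\item \emph{Gaussian log-volatility.} Let $\sigma_t=e^{X_t}$, where $X$ is centered Gaussian and $\var(X_t-X_i)=O(|t-i|^{2-\epsilon})$ for some $\epsilon>0$. Then $\xi_{t,j}\le e^{X_t-X_{t-j}}$ and $\max_{t\le n}|X_t-X_0|=o_P(n)$. This includes all stationary Gaussian sequences, ARFIMA with $d<3/2$ and sampled fractional Brownian motion, with or without leverage.

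\item \emph{Heavy tailed volatility jumps.} Let $\{\sigma_t\}$ be stationary and independent of the noise, with $\sigma_{t+1}/\sigma_t$ bounded below by a positive constant, as in the Ornstein--Uhlenbeck models of \cite{BNS}. The time-reversed sample is again of the form (\ref{eq:model}), and its $\xi_{t,1}$ are bounded. The theorem applies to it however heavy the upward jumps are.
\end{enumerate}
Condition (\ref{V1}) does exclude some models, such as EGARCH with heavy tailed noise entering the log-volatility linearly.

\subsection{Tail index estimation}\label{sec:hill}

The Hill estimator of the residuals and its split-sample version are
\[
\hat\gamma_k=\frac1k\sum_{i=1}^k\log\frac{R_{n-i+1:n}}{R_{n-k:n}}\;,\qquad \hat\gamma_l^*=\frac1l\sum_{i=1}^l\log O_i^*\;.
\]
We have $\hat\gamma_k-\gamma=\int_0^\infty(1+x)^{-1}\hat e_n(x)\,\d x$, and this functional is continuous for the weighted norm. Since $\int_0^1B(w)\,\d w/w$ is standard normal, we get the following.

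\begin{cor}\label{cor:hill}
Under the assumptions of part (i) of Theorem~\ref{thm:general} or~\ref{thm:main}, $\hat\gamma_k-\gamma=O_P(k^{-1/2}+\varepsilon_n)$. Under those of part (ii), $\sqrt k(\hat\gamma_k-\gamma)\convdistr{\cal N}(0,\gamma^2)$. Under those of part (iii), with $l\to\infty$, $\sqrt l(\hat\gamma^*_l-\gamma)\convdistr{\cal N}(0,\gamma^2)$.
\end{cor}

To discuss optimality, fix $0<\nu<\alpha_0<\alpha_1$, $\beta>0$, $\beta_1>0$ and $A\ge\max\{2,\alpha_0/(\alpha_0-\nu)\}$. Let ${\cal M}_n$ be the class of models (\ref{eq:model}) with $\mu_t\equiv0$ such that:
\begin{itemize}
\item (SO) holds with $\alpha\in[\alpha_0,\alpha_1]$, $c\ge1/A$ and $\eta^*(z)=Az^{-\alpha\beta}$, and $\esp|Z|^{\pm\nu}\le A$;
\item the average in (\ref{V1}), with $p=\alpha(1+\beta_1)$, is at most $A^j$ for every $j$;
\item the maximum in (\ref{V2}) has expectation at most $A\sqrt n$.
\end{itemize}
Write $r_n(b)=n^{-b/(2b+1)}$. When the noise is observed, the optimal rate is $r_n(\beta)$ \cite{HW,Drees1998}.

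\begin{thm}\label{thm:minimax}
\begin{enumerate}[(i)]
\item Let $0<b\le\beta$, $b<\beta_1$ and $k=\lceil r_n(b)^{-2}\rceil$. With the filter (\ref{eq:ewma}),
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{{\cal M}_n}\pr\big(|\hat\gamma_k-\gamma|>x\,r_n(b)\big)=0\;.
\]
\item There exists $x>0$ such that, the infimum being over all estimators,
\[
\liminf_{n\to\infty}\inf_{\tilde\gamma}\sup_{{\cal M}_n}\pr\big(|\tilde\gamma-\gamma|\ge x\,r_n(\beta\wedge\beta_1)\big)\ge1/4\;.
\]
\item For any $0<p<\alpha<\alpha'$, there are two models which satisfy {\rm(V)} with this $p$, have Pareto noise of index $\alpha$ and $\alpha'$ respectively, and give the observations the same law.
\end{enumerate}
\end{thm}

Thus the minimax rate is exactly the i.i.d.\ rate if $p>\alpha(1+\beta)$. If $\alpha<p\le\alpha(1+\beta)$, it is $n^{-(p-\alpha)/(2p-\alpha)+o(1)}$, where we do not determine the $o(1)$. If $p<\alpha$, the tail index is not identifiable.

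The number of extremes can be chosen by Lepski's method, as in \cite{DK,BT}. Put $\ell_n=\log\log n$ and $j_0=\lceil\log^4n\rceil$. Let $\hat k$ be the largest $j\ge j_0$ such that $R_{n-j:n}>0$ and
\[
|\log(\hat\gamma_j/\hat\gamma_i)|\le30\sqrt{\ell_n/i}\qquad\mbox{for all } j_0\le i\le j\;.
\]

\begin{thm}\label{thm:adaptive}
Assume {\rm(SO)} with $\eta^*(z)=Az^{-\alpha\beta}$, $\beta>0$, and {\rm(F)}. Then
$\hat\gamma_{\hat k}-\gamma=O_P\big((\ell_n/n)^{\beta/(2\beta+1)}\big)$.
\end{thm}

This is the optimal adaptive rate for i.i.d.\ data \cite{CK,BT}. Note that (SO) with this $\eta^*$ remains true if $\beta$ is lowered. So under (V) with any $p>\alpha$, the filter (\ref{eq:ewma}) and $\hat k$ give the exponent of Theorem~\ref{thm:minimax}, without knowledge of $\beta$ or $p$.

\subsection{Critical memory}\label{sec:critical}

The result of \cite{KS} holds for all $H<1$, that is, for $d=H-1/2<1/2$. We now look at the boundary. Let $X_0,\dots,X_n$ be centered Gaussian, independent of the noise, and such that uniformly in $i$, $t$ and $n$,
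\begin{equation}\label{eq:logcor}
\var(X_t-X_i)=2\log(1+|t-i|)+O(1)\;.
\end{equation}
Examples are the suitably scaled ARFIMA$(0,1/2,0)$ sequence, and the log-volatility of the multifractal random walk \cite{BDM} with integral scale larger than $n$. Let $Y_t=e^{\tau X_t}Z_t$, where $\tau>0$ and $Z$ has law $\Pi$. Put $\theta=\alpha\tau$ and
\[
\kappa^*=1-\theta\sqrt{1-\theta^2/4}\ \mbox{ if }\theta<\sqrt2\;,\qquad\kappa^*=0\ \mbox{ if }\theta\ge\sqrt2\;.
\]

\begin{thm}\label{thm:critical}
In this model, let $\hat\gamma_k^Y$ be the Hill estimator of $Y_1,\dots,Y_n$, with $k=\lceil n^\kappa\rceil$ and $0<\kappa<1$.
\begin{enumerate}[(i)]
\item If $\kappa<\kappa^*$, then $\sqrt k(\hat\gamma_k^Y-\gamma)\convdistr{\cal N}(0,\gamma^2)$.
\item If $\kappa>\kappa^*$, then $\sqrt k(\hat\gamma_k^Y-\gamma)\convprob+\infty$, and
\[
\hat\gamma_k^Y-\gamma=n^{-\chi+o_P(1)}\;,\qquad\chi=\frac{(1-\kappa-\theta^2/2)_+^2}{2\theta^2}\;.
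\]
\item For every $\tau$ and $\kappa$, the estimator based on the filter (\ref{eq:ewma}) satisfies $\sqrt k(\hat\gamma_k-\gamma)\convdistr{\cal N}(0,\gamma^2)$.
\end{enumerate}
\end{thm}

The best exponent available to the raw estimator is therefore $\kappa^*/2$. It vanishes at $\theta=\sqrt2$, the freezing point of the multiplicative chaos $e^{\theta X_t}$. That tail estimates from a single multifractal path can be misleading was pointed out for cascade models in \cite{MBK}.

\section{Proofs}

Throughout, $C$ denotes a constant which may change from line to line, and ``with high probability'' means with probability tending to one.

\subsection{Martingales and uniform empirical processes}

Let $d_t\ge0$ be adapted, and let $\esp[d_t\mid\F_{t-1}]\le g_t$ with $g_t$ predictable. Stopping just before the partial sums of the $g_t$ exceed $y$ gives Lenglart's inequality,
\begin{equation}\label{eq:lenglart}
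\pr\Big(\sum d_t>x\Big)\le\frac yx+\pr\Big(\sum g_t>y\Big)\;,\qquad x,y>0\;.
\end{equation}
By the same argument, a martingale whose predictable quadratic variation is $O_P(k)$ is $O_P(\sqrt k)$.

For i.i.d.\ uniform variables $U_i$, let $K_m(v)=\#\{i\le m:U_i<v\}-mv$. Fix $\rho\in(0,1/2)$ and put $\|f\|=\sup_{0<v\le1}v^{-\rho}|f(v)|$. By the Chibisov--O'Reilly theorem, $m^{-1/2}K_m$ converges weakly to $B$ for this norm; see \cite{SW}. Doob's inequality for the martingale $K_m(v)/(1-v)$, applied on dyadic intervals, together with symmetry about $v=1/2$, gives $\esp\|K_m\|\le C\sqrt m$. Since $\|K_m\|$ is a submartingale in $m$,
\begin{equation}\label{eq:maximal}
\pr\Big(\max_{m\le m'}\|K_m\|>x\Big)\le C\sqrt{m'}/x\;.
\end{equation}
We also need a law of the iterated logarithm. Almost surely, for all large $m$,
\begin{equation}\label{eq:lil}
|K_m(v)|\le3\sqrt{mv\log\log m}\qquad\mbox{whenever }\log m\le mv\le m\;.
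\end{equation}
For $v\le1/2$ this follows from Cs\'aki's law for the standardized empirical process \cite{Csaki}, in which the limit superior is 2. For $v\ge1/2$ it follows from the Chung--Smirnov law; see \cite{SW}.

\subsection{Coupling of the excesses}

For $\mu\in\mathbb R$ and $\sigma,L>0$, let
\[
z=\frac L{\sigma+|\mu|}\;,\qquad\pi=\pr(\mu+\sigma Z>L)\;,
\]
and let $Q$ be the law of $(\mu+\sigma Z)/L$ given that it exceeds 1. We write $\KL$ for the Kullback--Leibler divergence. The next lemma is proved in Section~\ref{sec:so}.

\begin{lem}\label{lem:so}
Assume {\rm(SO)}, and let $\mu=0$ unless $\inf z\eta^*(z)>0$. There exists $z_0\ge2$ with the following properties. For $j=0,1,2$, define $\psi_j(z)=\bar F(z)\eta^*(z)^j$ if $z\ge z_0$ and $\psi_j(z)=z^{-\alpha/2}$ if $z<z_0$. Then
\begin{gather}
\pi\le C\psi_0(z)\;,\qquad\pi\int x^{\alpha/2}\,|Q-\Pi|(\d x)\le C\psi_1(z)\;,\label{eq:so1}\\
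\pi\,\KL(Q\|\Pi)\le C\psi_2(z)\quad\mbox{if }z\ge z_0\;.\label{eq:so2}
\end{gather}
Moreover, if $q>\alpha(1+j\beta)$, then for all $u\ge z_0$ and $b>0$,
\begin{equation}\label{eq:potter}
\psi_j(u/b)\le C\psi_j(u)(1\vee b^q)\;.
\end{equation}
\end{lem}

Let now $L_1,\dots,L_n$ be predictable levels in $(0,\infty]$. Let $z_t$, $\pi_t$ and $Q_t$ be the quantities above for $(\mu_t,\sigma_t,L_t)$, and put $\Psi_j=\sum_t\psi_j(z_t)$, where $\psi_j(\infty)=0$. Let $\tau_1<\dots<\tau_N$ be the times at which $Y_t>L_t$, and let $O_i=Y_{\tau_i}/L_{\tau_i}$. For $i>N$, put $\tau_i=\infty$ and let the $O_i$ be fresh independent variables with law $\Pi$.

\begin{lem}\label{lem:coupling}
Assume {\rm(SO)}, and let $x,y>0$.
\begin{enumerate}[(a)]
\item On an extension of the probability space, there is an i.i.d.\ sequence $\{P_i\}$ with law $\Pi$, independent of $\X$, such that
\[
D=\sum_{i\le N}\big(O_i^{\alpha/2}+P_i^{\alpha/2}\big)1_{\{O_i\ne P_i\}}
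\]
satisfies $\pr(D>x)\le Cy/x+\pr(\Psi_1>y)$.
\item For every $l$, the total variation distance between the law of $(O_1,\dots,O_l)$ and $\Pi^{\otimes l}$ is at most $C(y+\sqrt y)+\pr(\Psi_2>y)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) At each time $t$, add an independent uniform variable to the filtration. Given $\F_{t-1}$ and the event $\{Y_t>L_t\}$, the ratio $Y_t/L_t$ has law $Q_t$. On this event, use the uniform variable to draw $P_t'$ so that $(Y_t/L_t,P_t')$ is a maximal coupling of $Q_t$ and $\Pi$. Set $P_i=P'_{\tau_i}$ for $i\le N$ and $P_i=O_i$ for $i>N$.

The event $\{\tau_i=t\}$ is the intersection of $\{Y_t>L_t\}$ with an event in $\F_{t-1}$, on which $P_1,\dots,P_{i-1}$ are $\F_{t-1}$-measurable. Hence, given $\X$, $P_1,\dots,P_{i-1}$ and $\tau_i=t$, the variable $P_i$ has law $\Pi$. The same is true for $\tau_i=\infty$. So the $P_i$ are i.i.d.\ and independent of $\X$.

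On the event where they differ, the two coordinates of a maximal coupling have the defective laws $(Q_t-\Pi)^+$ and $(\Pi-Q_t)^+$. By (\ref{eq:so1}), the contribution of time $t$ to $D$ has conditional expectation at most $C\psi_1(z_t)$. Now apply (\ref{eq:lenglart}).

(b) Call $t$ regular if $z_t\ge z_0$ and $\sum_{t'\le t}\psi_2(z_{t'})\le y$. This is a predictable event. Let $O_i'$ be a fresh variable with law $\Pi$ if $\tau_i\le n$ is not regular, and let $O_i'=O_i$ otherwise. Since $\pi_t\le C\psi_2(z_t)$ when $z_t<z_0$, the two sequences differ with probability at most $Cy+\pr(\Psi_2>y)$.

Given $\tau_i$ and the information available just before $\tau_i$, which includes $O_1',\dots,O'_{i-1}$, the law of $O_i'$ is $Q_{\tau_i}$ if $\tau_i$ is regular and $\Pi$ otherwise. By the chain rule, the convexity of $\KL$ and (\ref{eq:so2}), the divergence of the law of $(O_1',\dots,O_l')$ from $\Pi^{\otimes l}$ is at most
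\[
\esp\sum_{t=1}^n1_{\{t\ \mathrm{regular}\}}\,\pi_t\,\KL(Q_t\|\Pi)\le Cy\;.
\]
Pinsker's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\subsubsection{The number of exceedances}

For $y>0$, let $N_I(y)=\#\{t\in I:R_t>ya_n\}$ and $N(y)=N_{I_1}(y)+N_{I_2}(y)$.

\begin{lem}\label{lem:count}
Assume {\rm(SO)} and {\rm(F)}, and let $I=I_1$ or $I_2$. For each fixed $y$, $N_I(y)/k$ is bounded away from zero and infinity in probability. Furthermore,
\[
\lim_{y\to0}\liminf_{n\to\infty}\pr(N_I(y)\ge2k)=1\;,\qquad\lim_{y\to\infty}\liminf_{n\to\infty}\pr(N_I(y)<k)=1\;.
\]
If (\ref{eq:clock}) holds, then $N(y)/k-y^{-\alpha}\Lambda_n\convprob0$.
\end{lem}

\begin{proof}
Put $u=ya_n$, so that $n\bar F(u)/k\to y^{-\alpha}$. The compensator of $N_I(y)$ is $A_I=\sum_{t\in I}\pi_t$, where $\pi_t=\bar F((u-\mu_t/V_t)/s_t)$. By (\ref{eq:so1}) and (\ref{eq:potter}), for any $q'\in(\alpha,q]$ and large $n$,
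\begin{equation}\label{eq:pit}
\pi_t\le Cy^{-\alpha}\,\frac kn\,(1\vee b_t^{q'})\;,
\end{equation}
with $C$ independent of $y$. By (\ref{F1}), $A_I/k\le y^{-\alpha}O_P(1)$, and so $N_I(y)-A_I=O_P(\sqrt k)$.

By (\ref{F1}) again, only $o_P(n)$ indices satisfy $|\mu_t|/V_t>u$. So on the event in (\ref{F2}), with high probability,
\[
A_I\ge\tfrac12\delta n\bar F(2u/\delta)\sim\tfrac12\delta(\delta/2y)^\alpha k\;.
\]
These two bounds give all the claims but the last.

For the last one, fix $K$. The uniform convergence theorem \cite[Theorem 1.5.2]{BGT} shows that $\pi_t/\bar F(u)-s_t^\alpha\to0$ uniformly over the indices with $b_t\le K$. By (\ref{eq:pit}) with $q'<q$, the other indices contribute $K^{q'-q}O_P(1)$ to $k^{-1}\sum\pi_t$ and to $n^{-1}\sum s_t^\alpha$. Let $K\to\infty$.
\end{proof}

\subsubsection{Decomposition of the tail empirical process}\label{sec:decomp}

Fix $y>0$, put $u=ya_n$, and apply Lemma~\ref{lem:coupling}(a) with $L_t=uV_t$. Then $N=N(y)$ and $z_t=u/b_t$. By (\ref{eq:potter}) and (\ref{F1}), $\Psi_1=O_P(n\psi_1(u))$, whence
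\begin{equation}\label{eq:D}
D=O_P(k\varepsilon_n)\;.
\end{equation}
We work on the event $\{N\ge2k\}$. By Lemma~\ref{lem:count}, its probability can be made arbitrarily close to one, for large $n$, by choosing $y$ small.

Let $U_i=P_i^{-\alpha}$ and $M(v)=\#\{i\le N:O_i^{-\alpha}<v\}$, $0<v\le1$. If the indicators of $O_i^{-\alpha}<v$ and $U_i<v$ differ, then index $i$ contributes at least $v^{-1/2}$ to $D$. Therefore
\begin{equation}\label{eq:M}
|M(v)-Nv-K_N(v)|\le v^{1/2}D\;.
\end{equation}
Put $\hat v=(R_{n-k:n}/u)^{-\alpha}\in(0,1)$. The $P_i$ are distinct, so at most $1+D$ of the $O_i$ can share a value. It follows that $|M(\hat v)-k|\le D$. With $w=T(x)$, we have $k\hat T_n(x)=M(\hat vw)$. The linear term $Nv$ cancels in $M(\hat vw)-wM(\hat v)$, and we obtain
\begin{equation}\label{eq:decomp}
\big|k\hat e_n(x)-\{K_N(\hat vw)-wK_N(\hat v)\}\big|\le3w^{1/2}D\;.
\end{equation}

Take $\rho=r/\alpha$, so that $(1+x)^r=w^{-\rho}$. Then
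\[
k\sup_{x\ge0}(1+x)^r|\hat e_n(x)|\le2\|K_N\|+3D\;.
\]
Since $N=O_P(k)$, (\ref{eq:maximal}) gives $\|K_N\|=O_P(\sqrt k)$, however $N$ depends on the $U_i$. Together with (\ref{eq:D}), this proves (i).

\subsubsection{Weak convergence}

Now $D=o_P(\sqrt k)$. Let $c_n=1\vee y^{-\alpha}\Lambda_n$ and $m_n=\lceil c_nk\rceil$. These variables are $\X$-measurable, and $\{c_n\}$ is tight. On $\{N\ge2k\}$, Lemma~\ref{lem:count} gives $N-m_n=o_P(k)$. Applying (\ref{eq:maximal}) conditionally on $\X$, on each side of $m_n$, we get $\|K_N-K_{m_n}\|=o_P(\sqrt k)$. Also, (\ref{eq:M}) at $\hat v$ gives $N\hat v=k+o_P(k)$, so that $\hat v=1/c_n+o_P(1)$.

Given $\X$, the process $m_n^{-1/2}K_{m_n}$ is a uniform empirical process with sample size at least $k$. So along any subsequence on which $c_n$ converges in law to some $c_\infty$, the pair $(m_n^{-1/2}K_{m_n},c_n)$ converges to $(B,c_\infty)$ with independent components. The paths of $B$ are continuous and $B(v)=o(v^\rho)$ at zero. Hence the process $k^{-1/2}\{K_N(\hat vw)-wK_N(\hat v)\}$ is, on $\{N\ge2k\}$, within $o_P(1)$ in the norm $\|\cdot\|$ of a process that converges weakly to
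\[
\sqrt{c_\infty}\,\{B(w/c_\infty)-wB(1/c_\infty)\}\;,\qquad 0\le w\le1\;.
\]
For every value of $c_\infty\ge1$, this is a standard Brownian bridge. Using (\ref{eq:decomp}) and letting $y\to0$, we obtain (ii).

\subsubsection{Total variation}

Let $\epsilon>0$. By Lemma~\ref{lem:count}, there exist $y_1<y_2$ such that $y_1a_n<\hat u\le y_2a_n$ with probability at least $1-\epsilon$ for large $n$. Put $L_t=\hat uV_t$ if $t\in I_2$ and $\hat u>y_1a_n$, and $L_t=\infty$ otherwise. These levels are predictable. Since $q>\alpha(1+2\beta)$, (\ref{eq:potter}) gives
\[
\Psi_2\le C\psi_2(y_1a_n)\sum_{t=1}^n(1\vee b_t^q)=O_P(k\varepsilon_n^2)=o_P(1)\;.
\]
By Lemma~\ref{lem:coupling}(b), the total variation distance between the law of $(O_1,\dots,O_l)$ and $\Pi^{\otimes l}$ tends to zero. Since $l=o(k)$, we have $N_{I_2}(y_2)\ge l$ with high probability. Thus $O_i^*=O_i$ for all $i\le l$ with probability at least $1-\epsilon-o(1)$. This proves (iii). \qed

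\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:general}, it suffices to prove (F), and to prove (\ref{eq:clock}) in cases (a) and (b). Here $b_t=s_t$, and we may assume $\nu\le1$. With $c_\lambda=(1-\lambda)/\lambda$, the recursion (\ref{eq:ewma}) reads
\begin{equation}\label{eq:rec}
V_{t+1}^2=\lambda V_t^2(1+c_\lambda s_t^2Z_t^2)\;.
\end{equation}

\subsubsection{The filter is rarely much too small}

Given $q\in(\alpha(1+\beta),p)$, choose an integer $m$ with $1/q\ge1/p+1/(m\nu)$. For $1\le j\le m\wedge t$ we have $|Y_{t-j}|\le CV_t$, and hence also $\sigma_{t-j}\le CV_t/|Z_{t-j}|$. By (\ref{eq:xi}),
\begin{equation}\label{eq:sj}
s_t\le C\,\xi_{t,j}\,(1\vee|Z_{t-j}|^{-1})\;.
\end{equation}
For $t\ge m$, take the geometric mean of these $m$ bounds:
\[
s_t\le C\prod_{j=1}^m\xi_{t,j}^{1/m}\ \prod_{j=1}^m(1\vee|Z_{t-j}|^{-1})^{1/m}\;.
\]
Consider norms with respect to the measure $n^{-1}\sum_{t=m}^n\esp$. The first product is bounded in $L^p$, by (\ref{V1}) and H\"older's inequality. The second is bounded in $L^{m\nu}$, because the $Z_{t-j}$ are independent. Another use of H\"older's inequality gives
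\begin{equation}\label{eq:sq}
\sup_n\frac1n\sum_{t=m}^n\esp[s_t^q]<\infty\;.
\end{equation}
For each $t<m$, (\ref{eq:sj}) with $j=1$ gives $s_t=O_P(n^{1/p})$. This proves (\ref{F1}).

\subsubsection{The filter is often not much too large}

Let $I=\{i,\dots,j\}$ be one of $I_1$, $I_2$. Summing the logarithms in (\ref{eq:rec}),
\[
\sum_{t\in I}\log(1+c_\lambda s_t^2Z_t^2)=|I|\log(1/\lambda)-2\log(V_i/V_{j+1})\;.
\]
We have $V_i\le\max_{t\le j}|Y_t|$ and $V_{j+1}\ge\sqrt{1-\lambda}\,|Y_j|$. By (\ref{V2}),
\[
\log(V_i/V_{j+1})\le\max_{t\le j}\log(\sigma_t/\sigma_j)+\max_{t\le j}\log|Z_t/Z_j|+C=o_P(n)\;.
\]
So with high probability the sum is at least $c_0n$, where $c_0=\frac13\log(1/\lambda)$.

The indices with $s_t<\delta$ contribute at most $\sum_{t\le n}\log(1+c_\lambda\delta^2Z_t^2)$. For small $\delta$, this is below $c_0n/2$ with high probability. On the other hand,
\[
G_n=\frac1n\sum_{t=1}^n\log^2(1+c_\lambda s_t^2Z_t^2)\le\frac Cn\sum_{t=1}^n(1+s_t^q+|Z_t|^\nu)=O_P(1)\;.
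\]
By the Cauchy--Schwarz inequality, $\#\{t\in I:s_t\ge\delta\}\ge c_0^2n/(4G_n)$ with high probability. As $G_n$ does not depend on $\delta$, (\ref{F2}) follows.

\subsubsection{Volatility independent of the noise}

We may take $\X$ to be generated by the volatility, and $\F_t$ by $\X$ and $Z_0,\dots,Z_t$. For each $\epsilon>0$, there is a Lipschitz function $\varphi$ supported in some interval $[\delta,1/\delta]$ such that
\begin{equation}\label{eq:phi}
|s^\alpha-\varphi(s)|\le\epsilon(1+s^q)\;,\qquad s>0\;.
\end{equation}
We will show that
\begin{equation}\label{eq:ES}
\var\Big(\sum_{t=m}^n\varphi(s_t)\Bigm|\X\Big)\le Cn\;.
\end{equation}
In view of (\ref{eq:sq}) and (\ref{eq:phi}), and since the terms $t<m$ are negligible, this gives (\ref{eq:clock}) with $\Lambda_n=n^{-1}\sum_{t=m}^n\esp[s_t^\alpha\mid\X]$.

Write $W_t=\lambda^{-t}V_t^2=\sum_{i<t}w_iZ_i^2$, where the $w_i>0$ are $\X$-measurable and do not depend on $t$. Replace one variable $Z_j$ by an independent copy $Z_j'$, and put $\zeta=|Z_j/Z_j'|\vee|Z_j'/Z_j|$. Let $s_t$ and $W_t$ refer to the sample containing the smaller of $|Z_j|$ and $|Z_j'|$, and $s_t'$, $W_t'$ to the other sample. Only times $t>j$ are affected, and for these $W_t\le W_t'\le W_t+\zeta^2W_{j+1}$. Since $s_t'=s_t(W_t/W_t')^{1/2}\le s_t$ and $\varphi\circ\exp$ is bounded and Lipschitz,
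\[
|\varphi(s_t)-\varphi(s_t')|\le C1_{\{s_t\ge\delta\}}\min\Big(1,\frac{\zeta^2W_{j+1}}{W_t}\Big)\le C1_{\{s_t\ge\delta\}}\,\zeta^{\nu/2}\Big(\frac{W_{j+1}}{W_t}\Big)^{\nu/4}\;.
\]

Let $t_1<t_2<\cdots$ be the times in $(j,n]$ at which $s_t\ge\delta$. They are predictable. So the variables $Z_{t_i}$, continued by independent copies, are i.i.d.\ and independent of $(\X,Z_j,Z_j')$. By (\ref{eq:rec}), $W_{t_i}\ge W_{j+1}\prod_{h<i}(1+c_\lambda\delta^2Z_{t_h}^2)$. The total change in the sum is therefore at most
\[
C\zeta^{\nu/2}\sum_{i\ge1}\prod_{h<i}(1+c_\lambda\delta^2Z_{t_h}^2)^{-\nu/4}\;.
\]
We have $\esp\zeta^\nu<\infty$, and the $L^2$ norms of the products decay geometrically. So the change has a conditional second moment bounded uniformly in $j$ and $n$. The Efron--Stein inequality gives (\ref{eq:ES}).

\subsubsection{Stationary logarithmic increments}

Extend $\{(\sigma_{t+1}/\sigma_t,Z_t)\}$ to a two-sided stationary ergodic sequence, and use it to define $\sigma_t$ and $Y_t$ for $t<0$. Since $\sigma_1/\sigma_0=\xi_{1,1}(1\vee|Z_0|)$, the mean $g=\esp\log(\sigma_1/\sigma_0)$ exists in $[-\infty,\infty)$. By the ergodic theorem, $t^{-1}\log\sigma_t\to g$ almost surely as $t\to\pm\infty$. Condition (\ref{V2}) forces $g\ge0$. Hence
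\[
\bar V_t^2=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}Y_{t-j}^2
\]
is finite, and $\bar s_t=\sigma_t/\bar V_t$ is positive, stationary and ergodic. Moreover, almost surely,
\[
s_t^{-2}-\bar s_t^{-2}=\lambda^{t-1}(V_1^2-\bar V_1^2)/\sigma_t^2\to0\;.
\]
Thus $s_t-\bar s_t\convprob0$, and $n^{-1}\sum\varphi(s_t)\convprob\esp\varphi(\bar s_0)$ for every continuous $\varphi$ with compact support. By (\ref{eq:sq}) and monotone convergence, $\esp\bar s_0^q<\infty$. Using (\ref{eq:phi}), we obtain (\ref{eq:clock}) with $\Lambda_n=\esp\bar s_0^\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

(i) Every model in ${\cal M}_n$ satisfies (SO) with $\eta^*(z)=Az^{-\alpha b}$, and then $\varepsilon_n\le C(k/n)^b\le Cr_n(b)$. Take $q=\alpha(1+(b+\beta_1)/2)$ and $r=\alpha/4$. The integer $m$ in (\ref{eq:sq}) can be chosen the same for the whole class. The bounds leading to (\ref{F1}) and (\ref{F2}) then involve only the constants that define ${\cal M}_n$. Uniformly over the class, $\bar F(z)\asymp z^{-\alpha}$ on $[1,\infty)$ and $\bar F(yz)/\bar F(z)\to y^{-\alpha}$. So the bounds of Lemmas~\ref{lem:so} and~\ref{lem:count} and of Section~\ref{sec:decomp} are uniform too, and the claim follows.

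(ii) Fix $\alpha\in(\alpha_0,\alpha_1)$. In the null model, $\sigma_t\equiv1$ and $Z$ has law $\Pi$. For $\epsilon>0$ and $L>1$, let $\alpha'=\alpha+\epsilon$, and let $G$ be the law with tail
\[
\bar G(x)=x^{-\alpha'}(x\wedge L)^\epsilon\;,\qquad x\ge1\;.
\]
An i.i.d.\ sample from $G$ arises from two models with noise index $\alpha'$.

In the first, $\sigma_t\equiv1$ and $Z$ has law $G$. Then $\eta=\epsilon1_{[1,L]}$, and (SO) holds with the prescribed $\eta^*$ if $\epsilon L^{\alpha'\beta}\le A$.

In the second, $Z$ is Pareto with index $\alpha'$. The $\sigma_t\in[1,L]$ are i.i.d., independent of the noise, with $\pr(\sigma_t>x)=(\epsilon/\alpha')x^{-\alpha}$ for $1\le x<L$. Indeed, for $x\ge1$,
\[
\pr(\sigma_tZ_t>x)=x^{-\alpha'}\esp[(\sigma_t\wedge x)^{\alpha'}]=x^{-\alpha'}\Big(1+\int_1^{x\wedge L}\epsilon y^{\epsilon-1}\,\d y\Big)=\bar G(x)\;.
\]
Here $\xi_{t,j}\le\sigma_t$, and $\esp[\sigma_t^{\alpha'(1+\beta_1)}]\le1+C\epsilon L^{\alpha'\beta_1+\epsilon}$. The maximum in (\ref{V2}) is at most $\log L$.

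Let $b=\beta\wedge\beta_1$, $\epsilon=\delta r_n(b)$ and $L^{\alpha'}=n^{1/(2b+1)}$. Then $\epsilon L^{\alpha'b}=\delta$ and $L^\epsilon\to1$. For small $\delta$ and large $n$, the first model is in ${\cal M}_n$ if $b=\beta$, and the second is if $b=\beta_1$. The laws $\Pi$ and $G$ agree on $[1,L]$, and beyond $L$ they are Pareto with indices $\alpha$ and $\alpha'$. Therefore
\[
(n+1)\KL(\Pi\|G)\le(n+1)L^{-\alpha}\frac{\epsilon^2}{2\alpha^2}\to\frac{\delta^2}{2\alpha^2}\;.
\]
For small $\delta$, the two laws of the sample are at total variation distance at most $1/2$. The values of $\gamma$ differ by at least $\epsilon/\alpha_1^2$, and Le Cam's two point argument gives (ii).

(iii) Take $L=\infty$ and $\epsilon=\alpha'-\alpha$ in the second model. Then $G=\Pi$, and $\sigma_t$ has all moments of order $p<\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Use the construction of Section~\ref{sec:decomp} with $k=\lceil\delta(n^{2\beta}\ell_n)^{1/(2\beta+1)}\rceil$. For large $n$, $\sqrt k\,\varepsilon_n\le C\delta^{\beta+1/2}\sqrt{\ell_n}$. Neither the choice of $y$ nor the bound (\ref{eq:D}) depends on $\delta$. So, given $\epsilon>0$, we can choose $y$ and then $\delta$ such that, for large $n$ and with probability at least $1-\epsilon$, we have $N\ge2k$, $D\le\sqrt{k\ell_n}$, $\max_{i\le n}P_i\le n^{2/\alpha}$, and (\ref{eq:lil}) for all $m\ge2k$. We argue on this event.

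By (\ref{eq:M}), the function $\tilde M(w)=M(w/N)$ satisfies
\begin{equation}\label{eq:Mt}
|\tilde M(w)-w|\le4\sqrt{w\ell_n}\;,\qquad\log n\le w\le N\;.
\end{equation}
It counts the points $w_i=N(R_{n-i+1:n}/u)^{-\alpha}$ that are smaller than $w$. Let $j_0\le j\le k$. Applying (\ref{eq:Mt}) at $w=j\pm5\sqrt{j\ell_n}$ gives $|w_{j+1}-j|\le5\sqrt{j\ell_n}$. Moreover,
\[
\alpha j\hat\gamma_j=\sum_{i\le j}\log\frac{w_{j+1}}{w_i}=\int_0^{w_{j+1}}\tilde M(w)\,\frac{\d w}w\;.
\]
The bounds on $D$ and on the $P_i$ imply $\max_{i\le N}O_i\le n^{2/\alpha}$, so that $w_1\ge n^{-2}$. The integral over $(0,\log n)$ is thus $O(\log^2n)=o(\sqrt{j\ell_n})$. By (\ref{eq:Mt}), the remaining integral differs from $w_{j+1}-\log n$ by at most $8\sqrt{w_{j+1}\ell_n}$. For large $n$ it follows that
\[
|\log(\hat\gamma_j/\gamma)|\le15\sqrt{\ell_n/j}\;,\qquad j_0\le j\le k\;.
\]
Hence $\hat k\ge k$, and the definition of $\hat k$ with $i=k$ yields $|\log(\hat\gamma_{\hat k}/\gamma)|\le45\sqrt{\ell_n/k}$. This is the stated rate. \qed

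\subsection{Proof of Theorem~\ref{thm:critical}}

For (iii), note that (V) holds for all $p$, as in Example 3, and that (SO) holds with $\eta^*(z)=z^{-\alpha\beta}$ for every $\beta$. Taking $\beta$ large gives $\sqrt k\,\varepsilon_n\to0$, and Corollary~\ref{cor:hill} applies. We turn to (i) and (ii).

\subsubsection{High points of the volatility}

The Hill estimator is scale invariant, so we may subtract the sample mean from $X_1,\dots,X_n$. By (\ref{eq:logcor}), we then have $\cov(X_i,X_t)=\log n-\log(1+|t-i|)+O(1)$ uniformly. For such a Gaussian vector, \cite[Theorem 1.2]{DRZ} shows that $\max_tX_t-\sqrt2\log n+\frac3{2\sqrt2}\log\log n$ is tight. We claim that
\begin{equation}\label{eq:thick}
\#\{t:X_t\ge a\log n\}=n^{1-a^2/2+o_P(1)}\;,\qquad0<a<\sqrt2\;.
\end{equation}
The upper bound follows from the first moment, for every $a>0$. For the lower bound we recall the argument of \cite{CDD}.

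Let $X'$, $X''$ be independent copies of $X$, and let $a'=\sqrt{2-a^2}$. Then $(aX'+a'X'')/\sqrt2$ is also a copy. So with high probability some $t$ satisfies $aX_t'+a'X_t''\ge(2-\epsilon)\log n$. By a union bound, with high probability all $t$ satisfy $X_t'^2+X_t''^2\le(2+\epsilon)\log^2n$. At an index satisfying both, $(X_t',X_t'')/\log n$ is within $\epsilon'=\sqrt{3\epsilon}$ of $(a,a')$. Thus the set $S=\{t:X_t'\ge(a-\epsilon')\log n\}$ contains a point where $X_t''\ge(a'-\epsilon')\log n$. Given $X'$, this has probability at most $|S|\,n^{-(a'-\epsilon')^2/2+o(1)}$. Hence $|S|\ge n^{(a'-\epsilon')^2/2-\epsilon}$ with high probability. Since $a$ and $\epsilon$ are arbitrary, (\ref{eq:thick}) follows.

\subsubsection{The threshold and the bias}

We have $\alpha\log Y_t=\theta X_t+E_t$, with i.i.d.\ standard exponential $E_t$. Let $h_n=\alpha\log Y_{n-k:n}$. Condition on $X$, on $h_n$ and on the set of indices of the $k$ largest observations. This set contains every $t$ with $\theta X_t>h_n$. By lack of memory, the variables $\alpha\log Y_t-\max(h_n,\theta X_t)$, for $t$ in this set, are i.i.d.\ standard exponential. Therefore
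\begin{equation}\label{eq:exact}
k\alpha\hat\gamma_k^Y=\Gamma_k+\Delta_n\;,\qquad\Delta_n=\sum_{t=1}^n(\theta X_t-h_n)_+\;,
\end{equation}
where $\Gamma_k$ has the Gamma law with shape $k$.

Let $x>0$. Given $X$, the number of $t$ with $\alpha\log Y_t>\theta x\log n$ is a sum of independent indicators, with mean $\sum_t\min(1,e^{\theta(X_t-x\log n)})$. Group the indices according to the value of $X_t/\log n$ on a fine grid. By (\ref{eq:thick}) and the bound on the maximum, this mean is $n^{g(x)+o_P(1)}$, where
\[
g(x)=\max_{0\le a\le\sqrt2}\{1-a^2/2-\theta(x-a)_+\}\;.
\]
With $\theta_*=\theta\wedge\sqrt2$, we have $g(x)=1-x^2/2$ for $x\le\theta_*$, and $g(x)=1-\theta_*^2/2-\theta(x-\theta_*)$ for $x\ge\theta_*$. This function is continuous and strictly decreasing. By Chebyshev's inequality, $h_n/(\theta\log n)\convprob x_\kappa$, where $g(x_\kappa)=\kappa$. Using (\ref{eq:thick}) once more,
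\begin{equation}\label{eq:bias}
\Delta_n=n^{1-x_\kappa^2/2+o_P(1)}\ \mbox{ if }x_\kappa<\sqrt2\;,\qquad\Delta_n\le n^{o_P(1)}\ \mbox{ otherwise.}
\end{equation}

If $\kappa\ge1-\theta^2/2$, then $x_\kappa=\sqrt{2(1-\kappa)}$ and $\Delta_n/k=n^{o_P(1)}$. This case always occurs when $\theta\ge\sqrt2$.

If $\kappa<1-\theta^2/2$, then $x_\kappa=\theta+(1-\kappa-\theta^2/2)/\theta$, and
\[
1-x_\kappa^2/2-\kappa=-(x_\kappa-\theta)^2/2=-\chi\;.
\]
The inequality $1-x_\kappa^2/2<\kappa/2$ is equivalent to $x_\kappa^2-\theta x_\kappa+\theta^2/2>1$. Since $x_\kappa>\theta$, this means $x_\kappa>x^*=(\theta+\sqrt{4-\theta^2})/2$. We have $\theta<x^*<\sqrt2$ and $g(x^*)=\kappa^*$.

So if $\kappa<\kappa^*$, then (\ref{eq:bias}) gives $\Delta_n=o_P(\sqrt k)$. If $\kappa>\kappa^*$, it gives $\Delta_n/k=n^{-\chi+o_P(1)}$ with $\chi<\kappa/2$. Both claims now follow from (\ref{eq:exact}). \qed

\subsection{Second order regular variation}\label{sec:so}

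\begin{proof}[Proof of Lemma~\ref{lem:so}]
Suppose first that $z\ge z_0\ge2$. For $y\ge L$, we have $(y-\mu)/\sigma\ge z$ and $|y/(y-\mu)-1|\le2/z$, and the latter difference vanishes if $\mu=0$. In particular $\pi\le\bar F(z)$. By (SO), $Q(e^w,\infty)=\exp(-\int_0^wh)$, where
\[
h(w)=\frac{Le^w}{Le^w-\mu}\Big\{\alpha-\eta\Big(\frac{Le^w-\mu}\sigma\Big)\Big\}\;.
\]
Therefore $|h-\alpha|\le C\eta^*(z)$. Choose $z_0$ so large that this is at most $\alpha/8$. Then
\[
\Big|\frac{\d Q}{\d\Pi}(e^w)-1\Big|=\Big|\frac{h(w)}\alpha\exp\Big(-\int_0^w(h-\alpha)\Big)-1\Big|\le C\eta^*(z)(1+w)e^{\alpha w/8}\;.
\]
Integrating this bound against $e^{\alpha w/2}\alpha e^{-\alpha w}\,\d w$ gives (\ref{eq:so1}). Integrating its square against $\alpha e^{-\alpha w}\,\d w$ bounds the chi-square divergence, and hence $\KL(Q\|\Pi)$, by $C\eta^*(z)^2$. This gives (\ref{eq:so2}).

Suppose now that $z<z_0$. Then $\pi\le1\le Cz^{-\alpha/2}$ and $\int x^{\alpha/2}\,\Pi(\d x)=2$. Since $(\mu+\sigma Z)/L\le(1\vee Z)/z$,
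\[
\pi\int x^{\alpha/2}\,Q(\d x)\le z^{-\alpha/2}\,\esp[(1\vee Z)^{\alpha/2}]\;,
\]
and (\ref{eq:so1}) follows.

For $b\le1$, (\ref{eq:potter}) holds because $\psi_j$ is non increasing on $[z_0,\infty)$. For $b>1$, note that $z^q\psi_j(z)$ is regularly varying with positive index. It is bounded on $(0,z_0)$, and bounded away from zero and infinity on compact subsets of $[z_0,\infty)$. By \cite[Theorem 1.5.3]{BGT}, $\sup_{z\le u}z^q\psi_j(z)\le Cu^q\psi_j(u)$ for $u\ge z_0$. Taking $z=u/b$ completes the proof.
\end{proof}

\end{document}
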